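# Efficient and Robust Inference for Contextual Bandits by Replaying the Agent

Claude

*Autonomous unpublished manuscript*

Confidence intervals for a policy value from contextual bandit data come in two kinds. Some remain valid when the assignment probabilities fail to settle, but they waste information. Others reach the semiparametric efficiency bound, but only under a stability condition that the analyst must take on trust. We determine whether this tradeoff is real.

The tradeoff disappears when the analyst can rerun the agent. We construct one estimator whose studentized statistic is asymptotically standard normal, uniformly over all agents with an exploration floor of order $1/t$, and which attains the efficiency bound whenever the design is stable. The agent is a black box, the context space is arbitrary, and no smoothness or complexity condition is imposed. The main step is an audit that certifies stability from a single run, with a verdict that is asymptotically independent of the usual martingale test statistics. We also prove that the tradeoff returns if the agent is withheld, if stability holds only on average over contexts, or if sampling may die out.

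Key words: contextual bandits, policy inference, semiparametric efficiency, stability, replay

## 1. Introduction

An analyst who evaluates a policy on bandit data would like to weight each observation by how much the whole experiment learned about its context and arm. Such weights depend on later assignments, which depend on the observation being weighted. They are justified by assuming that the design is *stable*: the cumulative assignment probabilities would come out nearly the same if the experiment were repeated. Stability depends on the unknown environment, and the analyst sees only one run.

The paper *Retrospective Inference for Stochastic Contextual Bandits* (henceforth RI) brings this conflict into focus. Its subgroup weights reduce variance, but their central limit theorem needs the weights to converge. Its non-contextual weights need less and give wider intervals. RI closes by asking whether efficiency and robustness are really in conflict, or only appear so because of the proof technique.

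We show that the answer depends on a resource that weighting methods do not use. Assignment probabilities are usually known because the experimenter wrote the agent, and in that case the agent can also be rerun. We prove three results.

1. **There is no tradeoff when the agent can be rerun** (Theorem 1). A robust martingale estimator can be upgraded so that it keeps its exact normal limit and becomes efficient on stable designs.
2. **Stability can be certified from one run** (Theorem 2). Our audit passes stable designs, the runs that pass share one design, and acting on the verdict causes no asymptotic pretest bias.
3. **The conditions are needed** (Theorem 3). The first result becomes false without access to the agent, without uniformity over contexts, or without continued sampling.

Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the positive results and Section 5 the negative ones. Section 6 concludes, and the Appendix contains the proofs.

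### 1.1. Related Literature

One line of work obtains normality by stabilizing the variance of each round (Luedtke and van der Laan 2016, Hadad et al. 2021, Bibaut et al. 2021). These estimators are in general not efficient. Context-dependent weights are developed in RI and by Zhan et al. (2021). The latter's limit theorem for such weights assumes discrete contexts, a floor $t^{-\alpha}$ with $\alpha<1/2$, and uniform convergence of inverse assignment probabilities relative to their means.

A second line obtains efficiency by assuming or designing for stability, following Lai and Wei (1982). Li and Owen (2023) pool batches that were split into folds at the design stage. Shen et al. (2026) prove efficiency under directional stability. Li and Simchi-Levi (2026) show that the classical bound at the average propensity is a lower bound for sequential experiments, and construct designs that attain it. The normal limits in this line do not cover unstable designs.

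The closest work that reruns the agent is Cho et al. (2025). They simulate multi-armed bandits with Gaussian rewards and prove error control for particular algorithms. We feed the agent only real observations, so we need no assumption about how it responds to data.

We borrow several tools. Our replay is the soft local time construction of Popov and Teixeira (2015), used where Li et al. (2011) use rejection sampling. Checking a black box on all large subsets of the data comes from differential privacy (Kohli and Laskowski 2023, Linder et al. 2025). We also use cross-fitting (Chernozhukov et al. 2018) and the product martingale of McLeish (1974). Our counterexamples use the secret sharing scheme of Shamir (1979), in the manner of oblivious transfer.

## 2. Problem Formulation

There are $T$ rounds, $K$ arms and a standard Borel context space. An *agent* is a Borel rule that maps the history $H_{t-1}$ to assignment probabilities $e_t(x,w)$. Its random seed, if any, counts as part of the rule. Round $t$ produces $O_t=(X_t,W_t,Y_t)$. The target is the value $Q=\mathbb E[\sum_w\pi(X,w)Y(w)]$ of a policy $\pi$.

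Let $\nu$ be the measure on observations $o=(x,w,y)$ formed from the context law, counting measure on arms, and the reward law. It has mass $K$, and given $H_{t-1}$ the observation $O_t$ has law $e_t\nu$. We treat functions of $(x,w)$ as functions of $o$, and inequalities between functions hold at every point. Define

$$G_t=\sum_{s\le t}e_s,\qquad d(g,g')=\sup_{x,w}\Big|\log\frac{g(x,w)}{g'(x,w)}\Big|,\qquad v(g)=\int\frac{\pi^2}{g}\,d\nu,\qquad a(g)=\sup_{x,w}\frac{\pi}{g}.$$

Fix a regression adjustment $\widehat\mu$ for the mean reward $\mu$. For positive assignment probabilities $e$, the doubly robust score is

$$\Gamma(o;e)=\sum_{w'}\pi(x,w')\widehat\mu(x,w')+\frac{\pi(x,w)}{e(x,w)}\big(y-\widehat\mu(x,w)\big).$$

Under $e\nu$ it has mean $Q$. Call its variance $\sigma^2(e)$, and put

$$V_t=\sigma^2(G_t/t)/t. \tag{1}$$

Our benchmark is $V_T$. When $\widehat\mu=\mu$, it is the semiparametric efficiency bound of a non-adaptive experiment with the same pooled assignment probabilities (Hahn 1998, Li and Simchi-Levi 2026).

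Pooling can matter a great deal. Take two equally likely contexts and a target arm with fair $\pm1$ rewards. Assign it with probabilities $(\epsilon,1-\epsilon)$ in the first half and $(1-\epsilon,\epsilon)$ in the second. Then $V_T=2/T$, while non-contextual weighting gives at best $1/(2\epsilon(1-\epsilon)T)$.

REMARK 1. The function $\widehat\mu$ may be fitted on pilot rounds, which are then conditioned on and absorbed into the agent's initial state. Using $\widehat\mu$ in place of $\mu$ increases $\sigma^2(e)$ by at most $\int\pi^2(\widehat\mu-\mu)^2/e\,d\nu$. Validity never depends on the accuracy of $\widehat\mu$.

## 3. Audited Replay

Choose any sequence $\rho_T\to0$ with $\rho_T\ge1/T$. It sets the degree of stability at which we promise efficiency, and it may decay as slowly as desired. Let $\ell$ be the largest integer with $8^{\ell^{16}}\le1/\rho_T$, and set

$$k=\ell^{16},\quad L=\ell^{12},\quad\kappa=\ell^{-3},\quad\eta=k^{-3},\quad b=\tfrac12\log^2T,\quad n_i=T-(\ell-i)\lfloor T/\ell^2\rfloor .$$

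Thus $\ell\to\infty$ and $k\le\log T$. We take $T$ large throughout.

Independently of each other and of the data, draw $I$ uniformly from $\{0,\dots,\ell-1\}$ and the number of folds $J$ uniformly from $\{k+L+1,\dots,k+2L\}$. Replays run to the horizon $n=n_I$, so $n/T\to1$. Write $[J]=\{1,\dots,J\}$.

### 3.1. Replay

Draw independent standard exponential variables $\xi_t$ and independent uniform fold labels $c_t\in[J]$. Give round $t$ the *height*

$$U_t=\frac1J\sum_{s\le t}\xi_s\,e_s(X_t,W_t). \tag{2}$$

To *run* an agent on a collection of points $(o,u)$, start with an empty history and the level $\Lambda_0=0$. At step $t$, obtain $e_t$ from the agent and select the unused point that minimizes

$$\frac{u-\Lambda_{t-1}(o)}{e_t(o)}. \tag{3}$$

Append its observation to the history. If $r_t$ is the minimum, set $\Lambda_t=\Lambda_{t-1}+r_te_t$. The run aborts if no unused point has $e_t(o)>0$.

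The *replay on* $S\subseteq[J]$ is the run on $\{(O_t,U_t):c_t\in S\}$. We mark its quantities with a superscript $S$, and abbreviate $[J]\setminus\{j\}$ to $-j$. The replay on $[J]$ reproduces the log.

### 3.2. Audit

Call a run *$i$-regular* if $G_{n_0}\ge b$ and $G_{n_{h+1}}\ge(1+\kappa)G_{n_h}$ for all $0\le h<i$. The audit passes if the following hold for all $S,S'\subseteq[J]$ with at least $k$ elements.

**(A1)** The replay on $S$ completes $n$ steps, is $I$-regular, and satisfies
$$\frac1n\sum_{t\le n}\sum_w\frac{\pi^2(X_t^S,w)}{G_n^S(X_t^S,w)}\ \ge\ k\ell\,a(G_n^S)^2. \tag{4}$$

**(A2)** $d(G_n^S,G_n^{S'})\le\eta$.

**(A3)** The log itself is $(I+1)$-regular.

Condition (A2) is the stability check. Regularity ensures that the last rounds supply enough data to replace the deleted folds. Inequality (4) ensures that no single observation dominates.

### 3.3. Audited Estimator

**Algorithm 1** Audited Replay

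*Input:* the log, the agent, and a baseline estimator $\widehat Q_0$ with estimated variance $\widehat V_0$.

1. Draw $I$, $J$, the labels and the heights, and perform the audit.
2. If it fails, return $(\widehat Q_T,\widehat V_T)=(\widehat Q_0,\widehat V_0)$.
3. If it passes, put $\mathcal R=\{t:JU_t\le G_n^{-c_t}(X_t,W_t)\}$ and $\widehat\Gamma_t=\Gamma(O_t;G_n^{-c_t}/n)$. Return
$$\widehat Q_T=\frac1{|\mathcal R|}\sum_{t\in\mathcal R}\widehat\Gamma_t,\qquad\widehat V_T=\frac1{|\mathcal R|^2}\sum_{t\in\mathcal R}(\widehat\Gamma_t-\widehat Q_T)^2. \tag{5}$$

The algorithm uses at most $2^J\le\rho_T^{-2/3}\le T^{2/3}$ replays. It compares known functions over the context space, and never uses the context distribution.

## 4. Main Results

The environment, context space, agent, policy and adjustment may all change with $T$. The sequences are arbitrary, so our limits are uniform.

### 4.1. Assumptions

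ASSUMPTION 1 **(Settings)**. *The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are iid. Given $H_{t-1}$ and $X_t$, the arm is drawn from $e_t(X_t,\cdot)$ independently of the potential rewards. Rewards and $\widehat\mu$ lie in $[-1,1]$, and $\mathrm{Var}(Y(w)\mid X=x)\ge v_0$. The constants $K$ and $v_0>0$ are fixed.*

We allow $O_t$ to carry an extra independent uniform coordinate, ignored by the agent, for use in randomized estimators. A *martingale statistic* is a function of the log of the form $\sum_tD_t+o_p(1)$, where the $D_t$ are martingale differences for the history and

$$\sum_tD_t^2\xrightarrow{p}1,\qquad\sum_t\mathbb E[D_t^4]=O(1/k). \tag{6}$$

ASSUMPTION 2 **(Baseline)**. *$(\widehat Q_0-Q)/\widehat V_0^{1/2}$ is a martingale statistic.*

The central limit theorems for adaptive weighting are proved through representations of this kind. We add only a rate for the fourth moments, and $1/\log T$ always suffices. A baseline exists under a very weak floor.

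PROPOSITION 1. *Under Assumption 1, suppose $e_t\ge\epsilon_t$ for known numbers with $\sum_t\epsilon_t\ge c\log T$, where $c>0$ is fixed. Then some baseline satisfies Assumption 2.*

*Proof.* Keep round $t$ with probability $\epsilon_t/e_t(X_t,W_t)$. Whatever the history, the round is kept with probability $K\epsilon_t$, and its observation then has law $\nu/K$. Apply (5) to the kept scores $\Gamma(O_t;1/K)$. The variables

$$D_t=\frac{\mathbf 1\{t\text{ kept}\}\,(\Gamma(O_t;1/K)-Q)}{\sigma(1/K)\,(K\sum_s\epsilon_s)^{1/2}}$$

are independent and centered, have total variance one, and satisfy $D_t^2=O(1/\log T)$. This gives (6). With $N$ rounds kept, the studentized statistic is $\sum D_t/\{\sum D_t^2-(\sum D_t)^2/N\}^{1/2}=\sum D_t+o_p(1)$. ∎

The last assumption is used only for efficiency.

ASSUMPTION 3 **(Stable design)**. *There are a constant $\gamma\in(0,1)$ and deterministic functions $g_t\ge\log^2T$, for $(1-\gamma)T\le t\le T$, such that:*

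(a) *Uniform stability: $\mathbb P(d(G_t,g_t)>\rho_T)\le\rho_T$ for each such $t$.*

(b) *Continued sampling: $\gamma\le T\log(g_{t+1}/g_t)\le1/\gamma$ for each such $t<T$.*

(c) *No dominant observation: $v(g_T)\ge a(g_T)^2\log^2T$.*

The analyst knows neither $\gamma$ nor the $g_t$, which may depend on the environment in any way. Part (a) is the Lai–Wei condition, taken uniformly over contexts. Part (b) holds if $g_t$ is a cumulative sum of probabilities uniformly of order $s^{-\alpha(x,w)}$, with $0\le\alpha(x,w)\le\bar\alpha<1$. In that case (c) holds if $\bar\alpha<1/2$, and it holds for every $\bar\alpha<1$ if the context law is fixed and finite.

### 4.2. Central Limit Theorem

THEOREM 1 **(No tradeoff)**. *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies:*

(a) *$(\widehat Q_T-Q)/\widehat V_T^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

(b) *$\mathbb P(\text{pass},\ |\widehat V_T/V_n-1|>\epsilon)\to0$ for every $\epsilon>0$.*

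(c) *If Assumption 3 also holds, then $\widehat V_T/V_T\xrightarrow{p}1$.*

COROLLARY 1. *Fix $c>0$. A single Wald interval has asymptotically exact coverage, uniformly over all environments in Assumption 1 and all agents with $e_t\ge c/t$. On stable designs its length is asymptotic to that of the Wald interval with variance $V_T$.*

Under a constant floor, $V_n/V_T\to1$ for every agent. The output is then either the baseline or an estimate with variance asymptotic to $V_T$, whether or not the design is stable.

Theorem 1 rests on the following properties of the audit.

THEOREM 2 **(Certifying stability from one run)**. *Under Assumption 1, for every sequence of agents:*

(a) *There is a function $g^*$, nonrandom given $(I,J)$, with $\mathbb P(\text{pass},\ d(G_n,g^*)>4/k^2)\to0$.*

(b) *For every martingale statistic $Z_T$ and every $z$, $\ \mathbb P(\text{pass},\ Z_T\le z)-\mathbb P(\text{pass})\Phi(z)\to0$.*

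(c) *Under Assumption 3, $\mathbb P(\text{pass})\to1$.*

REMARK 2. The audit need not reject every unstable design. An agent may change course on seeing an outcome of probability $1/T$, and a log without that outcome gives no warning. Such examples underlie the hardness of black-box stability testing in Kim and Barber (2023). Theorem 2 shows that the instability which escapes the audit is harmless for inference.

The proof has four steps.

- The replays coincide with ideal runs on independent Poisson processes, one for each fold (Appendix A).
- Two passing configurations that share $k$ folds have nearly the same design. Concentration of measure connects almost all passing configurations by short chains of such pairs (Appendix B).
- Deleting a fold can only help the ideal audit pass. Since $J$ is random, one fold rarely changes the verdict, and this makes the verdict orthogonal to martingales (Appendix C).
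- Cross-fitting replaces the replayed designs in (5) by $g^*$ (Appendix D).

### 4.3. Generalization to Function Evaluation

The proofs use only that $|\pi|\le1$ and that $\int\pi^2d\nu$ is bounded away from zero. With $|\pi|$ in place of $\pi$ in $a(g)$ and in the envelope $F$ below, they apply to any such function. This includes the contrast $\pi_1-\pi_2$ between two policies.

## 5. When the Tradeoff Is Real

Take $K=2$, $v_0=1/4$ and $\rho_T=1/\log T$. Call a procedure *robust* if its studentized statistic tends to $\mathcal N(0,1)$ along every sequence satisfying Assumption 1 with $e_t\ge T^{-1/4}$. Call it *efficient* if $\widehat V_T/V_T\xrightarrow{p}1$ along every such sequence that also satisfies Assumption 3. With the baseline of Proposition 1, Algorithm 1 is both.

THEOREM 3. *After any one of the following changes, no procedure is both robust and efficient, even if it is randomized.*

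(a) *The procedure receives the log and the functions $e_1,\dots,e_T$, but not the agent.*

(b) *The supremum in Assumption 3(a) is replaced by an $L^r(\nu)$ norm, for any fixed $r<\infty$.*

(c) *The lower bound in Assumption 3(b) is dropped.*

In (b) and (c) the procedure knows the agent completely. The environment holds two instructions, and the agent unlocks one of them by sampling. The analyst cannot learn what the other one said, and so cannot tell whether the design would have been the same on other data.

## 6. Conclusion

When the agent can be rerun, efficiency on stable designs costs nothing in validity on unstable ones. When only assignment probabilities are kept, the tradeoff raised in RI is unavoidable. This gives a statistical reason to archive the agent together with its log.

Theorem 1 establishes what is possible asymptotically. Our tuning is chosen for the proof, the resulting error bounds decay very slowly, and we make no claim about realistic sample sizes. Agents whose decision boundaries fluctuate in a continuous context space may violate Assumption 3(a), and for them we guarantee validity only. Theorem 3(b) shows that covering all designs that are stable on average requires further assumptions on the agent or the environment.

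## Appendix

Constants $c,C>0$ do not depend on $T$. Events defined by suprema are universally measurable, and we work with completed measures.

Let $e$ be positive assignment probabilities and put $F=1+\pi/e$. We have $|\Gamma(\cdot\,;e)-Q|\le CF$. Conditioning on $(x,w)$ gives $\sigma^2(e)\ge v_0v(e)$. Since $v(e)\ge c$ and $a(e)\ge c$,

$$\int F^2e\,d\nu\le C\sigma^2(e),\qquad\sup F\le Ca(e). \tag{7}$$

If $d(e,e')\le\delta\le1$, it follows that

$$|\Gamma(\cdot\,;e')-\Gamma(\cdot\,;e)|\le C\delta F,\qquad|\sigma^2(e')/\sigma^2(e)-1|\le C\delta. \tag{8}$$

### A: Reduction to Ideal Runs

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of points $(o,u)$, $u>0$, each with intensity $\nu\otimes du$. The *ideal run on* a finite set $S$ is the run on $\bigcup_{j\in S}\Pi_j$. It depends only on those folds, and not on $J$. Let $c_t$ be the fold of its $t$-th point.

LEMMA 1. *For any agent, the ideal run on $S$ has the following properties.*

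(i) *Its observations have the law of the experiment. The variables $|S|r_t$ are standard exponential and the $c_t$ are uniform on $S$. These variables are mutually independent and independent of the observations.*

(ii) *Given the first $t$ steps, the unused points of the folds in $S$ are independent Poisson processes on $\{u>\Lambda_t(o)\}$.*

(iii) *Given the first $t-1$ steps, all folds other than $j$, and the event $c_t=j$, the $t$-th observation has law $e_t\nu$.*

*Proof.* Suppose (ii) holds at $t-1$. Reparametrize the unused points with $e_t(o)>0$ by the ratio $r$ in (3). In each fold they form a unit-rate arrival process in $r$ with independent marks of law $e_t\nu$. Step $t$ takes the first arrival over all folds. Its time, fold and mark are independent and have the stated laws. The strong Markov property at that time gives (ii) at $t$, since points with $e_t(o)=0$ are untouched. Induction proves (i) and (ii).

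For (iii), repeat the induction for $\Pi_j$ alone, conditionally on the other folds. The first competing arrival time is now known at the start of the step. The step ends at the minimum of that time and the first arrival of fold $j$. This is a stopping time, so the unused part of $\Pi_j$ remains Poisson. Whether $c_t=j$ depends on the arrival time of fold $j$ and not on its mark. ∎

By (i) and (2), the log with its labels and heights has the law of the ideal run on $[J]$. We therefore take it to *be* that run.

For a finite set $A$, let $\psi(A)$ indicate that (A1) and (A2) hold for the ideal runs on all subsets of $A$ with at least $k$ elements. Put $\psi=\psi([J])$ and $E=\{\psi=1\}$.

LEMMA 2. *With probability tending to one, the audit passes if and only if $\psi=1$, and when it passes the following hold. Every replay in the audit equals its ideal run through step $n$, and every point of $\Pi_j$ with $Ju\le G_n^{-j}(o)$ is in the log, for each $j\le J$.*

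*Proof.* For weights $q_s\in[0,1]$ with sum $G$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_s\xi_sq_s-G\Big|>\frac\kappa8\max\{G,b\}\Big)\le2\exp(-c\kappa^2b).$$

This is smaller than any power of $T$, because $\kappa^2b\ge\frac12(\log T)^{13/8}$. We claim that the following hold with probability tending to one.

1. For every $S\subseteq[J]$ and $t\le T$, the $t$-th point of the ideal run on $S$ has $|S|u\le(1+\kappa/8)\max\{G_t^S(o),b\}$.
2. Every point of the first $J$ folds with $G_T(o)\ge b$ and $Ju\le(1-\kappa/8)G_T(o)$ is in the log.

For the first claim, condition on the observations of the run, apply Lemma 1(i), and take a union bound over at most $2^JT\le T^2$ pairs. For the second, Lemma 1(ii) shows that the expected number of exceptions is

$$\mathbb E\int\mathbf 1\{G_T\ge b\}\big((1-\kappa/8)G_T-J\Lambda_T\big)_+d\nu\le2KT\exp(-c\kappa^2b).$$

If the log is not $I$-regular, the audit fails and $\psi=0$. Given the log, at most one value of $I$ makes it $I$-regular but not $(I+1)$-regular, so this case has probability at most $1/\ell$.

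In the remaining case, $G_T\ge(1+\kappa)G_n$ and $G_n\ge b$. Since $J/k\le1+2\ell^{-4}$ and $\eta=o(\kappa)$,

$$(J/k)(1+\kappa/8)\exp(\eta)\,G_n\le(1-\kappa/8)\,G_T. \tag{9}$$

Fix $S$ with $|S|\ge k$, and suppose that its replay and its ideal run agree through step $t-1<n$. They then have the same $G_t^S$.

- If $G_t^S\le\exp(\eta)G_n$, the two claims and (9) show that the ideal run's next point is in the log. The replay minimizes (3) over a subset containing that point, so it selects the same point.
- Otherwise, $G_t^S$ exceeds $\exp(\eta)G_n$ somewhere. As $G^S_t$ increases with $t$, both the actual and the ideal audit fail.

Induction on $t$ proves the assertions about the verdict and the replays. On passing, $G_n^{-j}\le\exp(\eta)G_n$, so the last assertion follows from (9) and the second claim. ∎

From now on all runs are ideal. Put $\psi_j=\psi([J]\setminus\{j\})$, and let $p(m)=\mathbb P(\psi([m])=1\mid I)$. Deleting a fold removes conditions, so $\psi\le\psi_j$. By exchangeability of the folds,

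$$\mathbb P(\psi\ne\psi_j\mid I,J)=p(J-1)-p(J).$$

These differences are nonnegative and sum to at most one over the $L$ values of $J$. Hence, with probability at least $1-1/\ell$, the pair $(I,J)$ is *good*, meaning that

$$\mathbb P(\psi\ne\psi_j\mid I,J)\le\ell/L\quad\text{for all }j\le J. \tag{10}$$

In Lemmas 3–5 we fix an arbitrary deterministic sequence of good pairs. Their conclusions are therefore uniform over good pairs and can be averaged over $(I,J)$.

### B: Passing Runs Share One Design

We use the following inequality (Talagrand 1995, Proposition 2.1.1). In a product of $J$ copies of a probability space, the Hamming distance $h(\cdot,E)$ to an event $E$ satisfies

$$\mathbb P(E)\,\mathbb P(h(\cdot,E)\ge r)\le\exp(-r^2/J).$$

LEMMA 3. *There is a deterministic $g^*\ge b$ with $\sum_wg^*(x,w)=n$ such that $\mathbb P(E,\ d(G_n,g^*)>4/k^2)\to0$.*

*Proof.* Write $\omega=(\Pi_1,\dots,\Pi_J)$ and $p=\mathbb P(E)$. If $p=0$, take $g^*=n/K$.

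Suppose $\omega,\omega'\in E$ differ in at most $L$ folds. Their common folds form a set $S$ with $|S|\ge k$, and the run on $S$ is the same in both. By (A2),

$$d(G_n(\omega),G_n(\omega'))\le2\eta. \tag{11}$$

Now let $\omega,\omega'$ be independent, and pass from one to the other by replacing one fold at a time. Each intermediate configuration has the law of $\omega$. Put $\epsilon=J\exp(-L^2/(9J))$, which tends to zero because $L^2/k=\ell^8$. Except with probability $\epsilon/p$, every intermediate configuration is within distance $L/3$ of $E$.

In that case, replace each of them by a nearest element of $E$. If $\omega,\omega'\in E$, we obtain a chain in $E$ from $\omega$ to $\omega'$ with $J$ steps, each changing at most $2L/3+1\le L$ folds. By (11),

$$\mathbb P\big(\omega,\omega'\in E,\ d(G_n(\omega),G_n(\omega'))>2J\eta\big)\le\epsilon/p.$$

By Fubini's theorem, there is a fixed $\omega'\in E$ for which $g^*=G_n(\omega')$ satisfies $\mathbb P(E,\ d(G_n,g^*)>2J\eta)\le\epsilon/p^2$. This probability is also at most $p$, so it is at most $\epsilon^{1/3}$. Finally, $2J\eta\le4/k^2$. ∎

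### C: The Verdict Is Independent of Martingales

LEMMA 4. *Run any agent on $[J]$, not necessarily the audited one. Let $D_t$ be martingale differences for the history of that run, satisfying (6), and put $Z=\sum_tD_t$. Then $Z\xrightarrow{d}\mathcal N(0,1)$ and $\mathbb P(E,\ Z\le z)-\mathbb P(E)\Phi(z)\to0$.*

*Proof.* Fix $\lambda\in\mathbb R$, on which constants may depend. Set

$$D_t'=D_t\,\mathbf 1\Big\{\sum_{s<t}D_s^2\le2\Big\},\qquad\mathcal E_t=\prod_{s\le t}(1+\mathrm i\lambda D_s'),\qquad M_j=\sum_t\mathcal E_{t-1}D_t'\,\mathbf 1\{c_t=j\}.$$

Then $\mathcal E_T-1=\mathrm i\lambda\sum_jM_j$, and $|\mathcal E_{t-1}|\le\exp(\lambda^2)$ whenever $D_t'\ne0$.

By Lemma 1(iii), the terms of $M_j$ remain martingale differences when all folds other than $j$ are revealed at time zero. Since $\psi_j$ is a function of those folds, $\mathbb E[\psi_jM_j]=0$.

The labels are iid uniform and independent of the observations, and $\sum_tD_t'^2\le2+\max_tD_t^2$. Burkholder's inequality and (6) therefore give

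$$\mathbb E|M_j|^4\le C\,\mathbb E\Big(\sum_tD_t'^2\mathbf 1\{c_t=j\}\Big)^2\le\frac C{J^2}\,\mathbb E\Big(\sum_tD_t'^2\Big)^2+\frac CJ\sum_t\mathbb ED_t^4\le\frac C{J^2}.$$

By Hölder's inequality and (10),

$$\big|\mathbb E[\psi(\mathcal E_T-1)]\big|\le|\lambda|\sum_j\big|\mathbb E[(\psi-\psi_j)M_j]\big|\le CJ^{1/2}(\ell/L)^{3/4}\le C\ell^{-1/4}. \tag{12}$$

By (6), $\max_t|D_t|\xrightarrow{p}0$, and $D'_t=D_t$ for all $t$ with probability tending to one. The expansion $1+\mathrm ix=\exp(\mathrm ix+x^2/2+O(|x|^3))$ gives

$$\mathcal E_T-\exp(\mathrm i\lambda Z+\lambda^2/2)\xrightarrow{p}0.$$

This convergence also holds in $L^1$, because $|\mathcal E_T|^2\le C(1+\max_tD_t^2)$ has bounded expectation. So (12) yields

$$\mathbb E[\psi\exp(\mathrm i\lambda Z)]-\mathbb P(E)\exp(-\lambda^2/2)\to0.$$

Since $\mathbb E\mathcal E_T=1$, the same holds with $\psi$ and $\mathbb P(E)$ replaced by one. Apply Lévy's continuity theorem along subsequences on which $\mathbb P(E)$ converges. ∎

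### D: Convergence of the Audited Estimator

Let $(\widehat Q_R,\widehat V_R)$ be (5) computed from all points of $\Pi_j$ with $Ju\le G_n^{-j}(o)$, for $j\le J$. By Lemma 2, this is the output of Algorithm 1 on $E$, outside an event of vanishing probability.

LEMMA 5. *For all $z$ and $\epsilon>0$,*

$$\mathbb P\big(E,\ (\widehat Q_R-Q)/\widehat V_R^{1/2}\le z\big)-\mathbb P(E)\Phi(z)\to0,\qquad\mathbb P\big(E,\ |\widehat V_R/V_n-1|>\epsilon\big)\to0.$$

*Proof.* Take $g^*$ from Lemma 3. Put $e^*=g^*/n$, $\sigma=\sigma(e^*)$, $\delta=5/k^2$ and $E'=E\cap\{d(G_n,g^*)\le4/k^2\}$. Then $\mathbb P(E\setminus E')\to0$.

*Step 1: small summands.* On $E'$, inequality (4) for $S=[J]$ implies

$$\frac1n\sum_{t\le n}\sum_w\frac{\pi^2(X_t,w)}{g^*(X_t,w)}\ge\tfrac12k\ell\,a(g^*)^2.$$

The left side has mean $v(g^*)$. If $v(g^*)<k\,a(g^*)^2$, Markov's inequality gives $\mathbb P(E')\le2/\ell$, and the lemma is trivial. Passing to subsequences, we may assume $v(g^*)\ge k\,a(g^*)^2$. Since $\sigma^2\ge v_0\,n\,v(g^*)$, (7) gives

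$$\frac{(\Gamma(\cdot\,;e^*)-Q)^2}{n\sigma^2}\le\frac{C\,a(g^*)^2}{v(g^*)}\le\frac Ck. \tag{13}$$

*Step 2: the oracle statistic.* For positive $g$ with $\sum_wg=n$, define

$$\phi_g(o,u)=\frac{\Gamma(o;g/n)-Q}{\sigma\sqrt n}\,\mathbf 1\{Ju\le g(o)\}.$$

This function integrates to zero against $\nu\otimes du$. Let $Z^*$ and $B^*$ be the sums of $\phi_{g^*}$ and $\phi_{g^*}^2$ over all points of the $J$ folds. Then $B^*$ has mean one and, by (13), variance at most $C/k$.

Run the constant agent $e^*$ on $[J]$. It selects points in increasing order of $u/e^*(o)$, and its observations are iid with law $e^*\nu$. The points with $Ju\le g^*(o)$ are its first $N$ points, where $N$ is Poisson with mean $n$ and independent of the observations. So $Z^*$ differs from the normalized sum of its first $n$ centered scores by a variable with second moment $\mathbb E|N-n|/n\le n^{-1/2}$. By (13), that sum satisfies (6). Lemma 4 gives

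$$\mathbb P(E,\ Z^*\le z)-\mathbb P(E)\Phi(z)\to0. \tag{14}$$

*Step 3: cross-fitting.* Suppose $d(g,g^*)\le\delta$. Where both indicators equal one, use (8). Where they differ, $u$ lies in an interval of length at most $C\delta g^*(o)/J$. Together with (7), this gives

$$\int(\phi_g-\phi_{g^*})^2\,d\nu\,du\le C\delta/J. \tag{15}$$

Define $\Delta_j=\phi_{G_n^{-j}}-\phi_{g^*}$ if $d(G_n^{-j},g^*)\le\delta$, and $\Delta_j=0$ otherwise. The function $\Delta_j$ is independent of $\Pi_j$ and integrates to zero. By (15) and Minkowski's inequality,

$$\Big\|\sum_j\sum_{\Pi_j}\Delta_j\Big\|_2\le J\sqrt{C\delta/J}\to0,\qquad\mathbb E\sum_j\sum_{\Pi_j}\Delta_j^2\le C\delta\to0.$$

Let $\widehat Z=\sum_j\sum_{\Pi_j}\phi_{G_n^{-j}}$, and let $\widehat B$ be the corresponding sum of squares. On $E'$, (A2) gives $d(G_n^{-j},g^*)\le\delta$ for every $j$. Hence $\widehat Z=Z^*+o_p(1)$ and $\widehat B=1+o_p(1)$ on $E'$.

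Also on $E'$, the count $|\mathcal R|$ lies between the numbers of points with $Ju\le\exp(\mp\delta)g^*(o)$. These are Poisson with means $n\exp(\mp\delta)$, so $|\mathcal R|=n(1+o_p(1))$. Finally,

$$\frac{\widehat Q_R-Q}{\widehat V_R^{1/2}}=\frac{\widehat Z}{(\widehat B-\widehat Z^2/|\mathcal R|)^{1/2}},\qquad\widehat V_R=\frac{n\sigma^2}{|\mathcal R|^2}\Big(\widehat B-\frac{\widehat Z^2}{|\mathcal R|}\Big).$$

The first claim follows from (14). The second follows because $nV_n/\sigma^2\to1$ on $E'$, by (8). ∎

**Proof of Theorem 2.** Parts (a) and (b) follow from Lemmas 2–4, after averaging over $(I,J)$.

For (c), each ideal run has the law of the experiment. Except with probability $2^J(\ell+1)\rho_T\le(\ell+1)2^{-k}$, we therefore have $d(G^S_{n_i},g_{n_i})\le\rho_T$ for all $S$ and $0\le i\le\ell$. On this event:

- (A2) holds, since $2\rho_T\le\eta$.
- Every run is $\ell$-regular, since $g_{n_0}\ge2b$ and $\gamma\lfloor T/\ell^2\rfloor/T-2\rho_T\ge\kappa$.
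- $d(G_n^S,g_T)\le\rho_T+1/(\gamma\ell)\to0$.

It remains to check (4). Within each run, the variables $\sum_w\pi^2(X_t^S,w)/g_T(X_t^S,w)$ are iid, have mean $v(g_T)$, and lie in $[0,Ka(g_T)]$. Assumption 3(a) forces $g_T\le2T$, so $a(g_T)\ge c/T$. By Chernoff's bound and Assumption 3(c), their average is below $v(g_T)/2$ with probability at most

$$\exp\big(-cn\,v(g_T)/a(g_T)\big)\le\exp(-c\log^2T).$$

A union bound over $S$ now gives (4), because $k\ell=o(\log^2T)$. Thus $\mathbb P(E)\to1$, and Lemma 2 completes the proof. ∎

**Proof of Theorem 1.** Let $Z_T$ be the studentized statistic of the output. By Lemmas 2 and 5,

$$\mathbb P(\text{pass},\ Z_T\le z)=\mathbb P(\text{pass})\Phi(z)+o(1).$$

The baseline statistic is asymptotically standard normal, so Theorem 2(b) gives

$$\mathbb P(\text{fail},\ Z_T\le z)=\mathbb P(\text{fail})\Phi(z)+o(1).$$

Adding the two proves (a). Part (b) is the second claim of Lemma 5. Under Assumption 3, the audit passes with probability tending to one and $d(G_n,G_T)\xrightarrow{p}0$. Since $n/T\to1$, (8) gives $V_n/V_T\xrightarrow{p}1$, which proves (c). ∎

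### E: Proof of Theorem 3

Let $3$ divide $T$, and split the rounds into three equal phases. The policy always plays arm 1, and $\widehat\mu=0$. In every context, arm 1 pays $\pm1$ with mean $Q=h/\sqrt T$. Let $s\in\{+,-\}$ be the sign of the total reward of arm 1 in phase 1, with ties counted as $+$.

A *table* is a pair $(q_+,q_-)\in\{1/4,3/4\}^2$. There is a main context, where arm 2 pays a fair $\pm1$. In this context the agent plays arm 1 with probability $1/2$ in phases 1 and 2, and aims to play it with probability $q_s$ in phase 3.

**Construction for (a).** There is no other context, and the table is part of the agent.

**Construction for (b) and (c).** The agent is the same for all tables, and the table is stored in the environment. Take a prime $p>T^3$. Add two cells of contexts $R_\pm=\{\pm\}\times(\mathbb F_p\setminus\{0\})$, each uniform with total probability $T^{-1/4}$.

Let $f_\pm$ be polynomials over $\mathbb F_p$ of degree less than $m$, with $f_\pm(0)=4q_\pm$. The integer $m$ is chosen below. At context $(\pm,z)$, arm 2 pays $(1+f_\pm(z)/p)/2$ times a fair sign, with $f_\pm(z)$ read as an integer in $[0,p)$. This reward has mean zero and variance at least $1/4$, and it reveals $f_\pm(z)$.

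In these cells the agent plays arm 2 with probability $\epsilon$ in phases 1 and 3. In phase 2 it uses probability $e_{\rm hi}$ on $R_s$ and $e_{\rm lo}$ on $R_{-s}$, where

$$(\epsilon,e_{\rm lo},e_{\rm hi})=(0.1,\ 0.1,\ 0.9)\ \text{ for (b)},\qquad(\epsilon,e_{\rm lo},e_{\rm hi})=\big(T^{-1/4},\ \tfrac12-T^{-1/8},\ \tfrac12+T^{-1/8}\big)\ \text{ for (c)}.$$

After phase 2, if the agent has seen $f_s$ at $m$ distinct points, it interpolates and recovers $q_s$. If it does not recover a value in $\{1/4,3/4\}$, it uses probability $1/2$ in the main context.

The expected number of pulls of arm 2 in $R_s$ during phase 2 is $T^{3/4}e_{\rm hi}/3$. A cell sampled at the low rate receives $T^{3/4}(2\epsilon+e_{\rm lo})/3$ expected pulls over the whole experiment. These numbers differ by at least $cT^{5/8}$. Let $m$ be the integer part of their midpoint.

All these counts have variance at most $T^{3/4}$, and a context in $R_\pm$ repeats with probability $O(1/T)$. By Chebyshev's inequality, with probability $1-O(T^{-1/2})$ the agent recovers $q_s$ and the log contains fewer than $m$ values of $f_{-s}$.

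**Constant tables give stable designs.** Let $q_+=q_-=q$, and let $g_t$ be the cumulative design when $s=+$ and $q$ is recovered.

- In (a), $G_t=g_t$.
- In (b), whenever $q$ is recovered, $\log(G_t/g_t)$ is bounded and vanishes outside contexts of probability $2T^{-1/4}$. Its $L^r(\nu)$ norm is therefore $o(\rho_T)$.
- In (c), whenever $q$ is recovered, $d(G_t,g_t)=O(T^{-1/8})$ throughout phase 3.

In phase 3 we have $cT\le g_t\le T$, and in (a) and (b) the increments of $g_t$ are at least $0.1$. So Assumption 3, modified as in the theorem, holds in each case. Moreover $TV_T\xrightarrow{p}1/\iota_q$, where $\iota_q=(1+q)/3$.

Suppose that a procedure is robust and efficient. Let $\mathbb P_h^{q_+,q_-}$ be the law of its input and its internal randomness. In (b) and (c), average this law over independent uniform polynomials with the prescribed constant terms. Robustness and efficiency hold along every sequence of polynomials, hence uniformly, hence under these averages. Put $Z_T=\widehat Q_T/\widehat V_T^{1/2}$.

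**Constant tables determine the statistic.** Define

$$\Delta_T(q)=(\iota_qT)^{-1/2}\sum_{t:W_t=1}Y_t,\qquad\tau=h\sqrt{\iota_q}.$$

Under $\mathbb P_0^{q,q}$, the martingale central limit theorem gives $\Delta_T(q)\xrightarrow{d}\mathcal N(0,1)$, and

$$\log\frac{d\mathbb P_h^{q,q}}{d\mathbb P_0^{q,q}}=\sum_{t:W_t=1}\log\Big(1+\frac{hY_t}{\sqrt T}\Big)=\tau\Delta_T(q)-\frac{\tau^2}2+o_p(1).$$

Robustness and efficiency give $Z_T\xrightarrow{d}\mathcal N(\tau,1)$ under $\mathbb P_h^{q,q}$. Let $(Z,\Delta)$ be any subsequential limit of $(Z_T,\Delta_T(q))$ under $\mathbb P_0^{q,q}$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), the limit of $Z_T$ under $\mathbb P_h^{q,q}$ is the law of $Z$ tilted by $\exp(\tau\Delta-\tau^2/2)$. Hence

$$\mathbb E[Z\exp(\tau\Delta-\tau^2/2)]=\tau\quad\text{for all }\tau.$$

Differentiating at zero gives $\mathbb E[Z\Delta]=1$. Both variables are standard normal, so $Z=\Delta$. Therefore

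$$Z_T-\Delta_T(q)\to0\quad\text{in }\mathbb P_0^{q,q}\text{-probability}. \tag{16}$$

**A mixed table gives a contradiction.** Take $(q_+,q_-)=(1/4,3/4)$. Let $B_\pm$ be the event that $s=\pm$ and, in (b) and (c), that the log contains fewer than $m$ values of $f_\mp$. Then $B_+\cup B_-$ has probability tending to one.

The measures $\mathbb P_0^{q_+,q_-}$ and $\mathbb P_0^{q_\pm,q_\pm}$ coincide on $B_\pm$. In (a), this is because the unused table entry affects nothing that the procedure receives. In (b) and (c), the values of a uniform polynomial of degree less than $m$ at fewer than $m$ distinct nonzero points are independent and uniform, whatever its constant term. So each log in $B_\pm$ has the same probability under both measures.

By (16), $Z_T=\Delta_T(q_s)+o_p(1)$ under $\mathbb P_0^{q_+,q_-}$. Apply the central limit theorem to phase 1, and then to the remaining rounds conditionally on phase 1. This gives

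$$Z_T\xrightarrow{d}\frac{N_1/\sqrt6+\sqrt{\iota-1/6}\;N_2}{\sqrt\iota},\qquad\iota=\iota_{q_{\mathrm{sign}(N_1)}},$$

with $N_1,N_2$ independent standard normal. The limit has mean

$$6^{-1/2}\,\mathbb E[\max\{N_1,0\}]\,\big(\iota_{1/4}^{-1/2}-\iota_{3/4}^{-1/2}\big)>0.$$

It is not standard normal, which contradicts robustness. ∎

## References

Bibaut A, Dimakopoulou M, Kallus N, Chambaz A, van der Laan M (2021) Post-contextual-bandit inference. *Advances in Neural Information Processing Systems* 34.

Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21(1):C1–C68.

Cho BM, Bibaut A, Kallus N (2025) Simulation-based inference for adaptive experiments. *arXiv:2506.02881*.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15).

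Hahn J (1998) On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66(2):315–331.

Kim B, Barber RF (2023) Black-box tests for algorithmic stability. *Information and Inference* 12(4).

Kohli N, Laskowski P (2023) Differential privacy for black-box statistical analyses. *Proceedings on Privacy Enhancing Technologies* 2023(3).

Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10(1):154–166.

Li HH, Owen AB (2023) Double machine learning and design in batch adaptive experiments. *arXiv:2309.15297*.

Li J, Simchi-Levi D (2026) Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. *arXiv:2606.31190*.

Li L, Chu W, Langford J, Wang X (2011) Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *Proceedings of WSDM*, 297–306.

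Linder E, Raskhodnikova S, Smith A, Steinke T (2025) Privately evaluating untrusted black-box functions. *arXiv:2503.19268*.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44(2):713–742.

McLeish DL (1974) Dependent central limit theorems and invariance principles. *Annals of Probability* 2(4):620–628.

Popov S, Teixeira A (2015) Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society* 17(10):2545–2593.

[RI] *Retrospective Inference for Stochastic Contextual Bandits*. Manuscript.

Shamir A (1979) How to share a secret. *Communications of the ACM* 22(11):612–613.

Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. *arXiv:2602.21478*.

Talagrand M (1995) Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81:73–205.

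van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press).

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. *Proceedings of KDD*. arXiv:2106.02029.
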